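# Opponent Sampling in Self-Play: An Exact Convergence Criterion for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-play trains each new policy against opponents drawn from a pool of earlier policies. Sampling uniformly from the whole pool is fictitious play, which converges in zero-sum games. Practical schemes often discard old opponents, and the classical theory does not cover them. We study all rules that pick an opponent by its relative position in the training history, according to a density of bounded variation. We give a necessary and sufficient condition for regularized self-play to converge in every finite zero-sum game. The condition involves only the characteristic function of the opponent's logarithmic age. If it holds, the last iterate converges at a polynomial rate, and slow annealing of the regularizer drives the exploitability to zero. If it fails, self-play cycles in some finite game, even with exact logit responses. For unregularized responses the condition remains necessary, and a convexity condition is sufficient. In particular, $\delta$-uniform self-play, which drops the oldest fraction $\delta$ of the pool, fails for every $\delta>0$ and has worst-case limiting exploitability $\Theta(\delta)$. Sampling from the same window with linearly increasing weights converges in every game.

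**Index Terms:** Asymptotic Convergence, Fictitious Play, Multi-Agent Reinforcement Learning, Opponent Sampling, Self-Play, Zero-Sum Games

## I. Introduction

Self-play is a standard way to train agents for competitive games. An agent that trains only against its latest opponent can cycle, as in rock-paper-scissors. The usual remedy is to store past policies and draw an opponent from this pool for each episode. With uniform draws and best-response training, one obtains fictitious play [1], [2] and its reinforcement learning version, fictitious self-play [3].

Early policies are often poor opponents, and storing all of them is expensive. Bansal et al. [4] therefore proposed *$\delta$-uniform self-play*, which in round $n$ draws the opponent uniformly from rounds $\delta n$ to $n$. They found that the choice matters: $\delta=1/2$ was best in one task and $\delta=0$ in another. Hernandez et al. [5] made the sampling distribution a basic component of their formal framework for self-play, and they observed cycles for several choices.

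This leaves a basic question open. *Which sampling distributions make self-play converge in every zero-sum game?* To our knowledge, the answer was not known even for $\delta$-uniform sampling. The existing theory treats averages that are updated recursively, up to perturbations that average out. A window removes old policies at a rate comparable to the rate at which it adds new ones, so its effect need not average out.

### A. Self-Play with a Sampling Law

Let $U$ be a random variable in $(0,1]$, and let the opponent after round $n$ be policy number $\lceil nU\rceil$. Fictitious play has step sizes $1/n$. The sum of these step sizes since the opponent was created is asymptotically $X=-\log U$. We call $X$ the *age* of the opponent.

On the time scale $t=\log n$, self-play is a feedback loop. The strategies are convolved with the density of $X$, multiplied by a skew-symmetric matrix, and passed through the gradient of a convex function. We show that exactly one of two situations occurs. Either the phase lag of the convolution can be cancelled by the exponent of a Lévy process and the loop is stable in all games, or the loop sustains a rotating wave in a generalized rock-paper-scissors game.

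### B. Main Contributions and Paper Summary

- We characterize the sampling laws for which regularized self-play converges in all finite zero-sum games (Theorem 1).
- For these laws, one annealing schedule drives the exploitability to zero in all games (Corollary 1).
- For unregularized self-play, we show that the same criterion is necessary and that a convexity condition is sufficient (Theorem 2). The latter covers laws that permanently discard any fixed fraction of the history.
- We determine the worst-case limiting exploitability of $\delta$-uniform self-play up to a factor of six (Theorem 3).

**Paper organization.** Sections II and III give the setting, the assumptions and the related work. Section IV states the results. Sections V–VII prove the characterization. Section VIII treats unregularized responses, and Section IX compares hard and tapered windows. Section X concludes. The remaining proofs are in the appendix.

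## II. Zero-Sum Games

A game is a matrix $A\in\mathbb R^{m_1\times m_2}$ of payoffs to the first player. Finite extensive-form games and finite Markov games with a finite horizon are included through their normal forms, since drawing one stored policy per episode is a normal-form mixture.

Let $Z=\Delta_{m_1}\times\Delta_{m_2}$ be the set of mixed strategy profiles. Define
$$J(x^1,x^2)=(Ax^2,\,-A^\top x^1),\qquad \Gamma(z)=\max_{b\in Z}\langle b,Jz\rangle .$$
The matrix $J$ is skew-symmetric. The function $\Gamma\ge0$ is the *exploitability*, and it vanishes exactly at the Nash equilibria.

A *regularizer* is a continuous convex function $r$ on $Z$. A profile $b\in Z$ is an *$\varepsilon$-response* to $z$ if it maximizes $\langle\cdot,Jz\rangle-r$ over $Z$ up to an error $\varepsilon$. The case $r=0$ gives best responses. The case $r(b)=\tau\sum_j b_j\log b_j$ gives *logit* (softmax) responses at temperature $\tau$.

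Suppose that $r$ is $\mu$-strongly convex in the Euclidean norm $|\cdot|$. For the logit one can take $\mu=\tau$. Then $r^*(y)=\max_{b\in Z}\{\langle b,y\rangle-r(b)\}$ has a $(1/\mu)$-Lipschitz gradient $\sigma(y)$, which is the maximizer. Consequently [20, Thm. 2.1.5],
$$r^*(y')\ge r^*(y)+\langle\sigma(y),y'-y\rangle+\tfrac\mu2|\sigma(y')-\sigma(y)|^2, \tag{1}$$
$$\langle\sigma(y')-\sigma(y),y'-y\rangle\ge\mu|\sigma(y')-\sigma(y)|^2. \tag{2}$$
The *regularized equilibrium* $z^*=\sigma(Jz^*)$ exists by Brouwer's theorem. It is unique by (2) and skew-symmetry. It satisfies $\Gamma(z^*)\le\max r-\min r$, and the right side equals $\tau\log(m_1m_2)$ for the logit.

## III. Self-Play with Opponent Sampling

### A. The Iteration

Let $U$ have density $f$ on $[0,1]$. A *self-play sequence* starts from an arbitrary initial pool $b_1,\dots,b_{n_0}\in Z$. For $n\ge n_0$,
$$z_n=\mathbb E\,b_{\lceil nU\rceil}=\sum_{j=1}^n b_j\int_{(j-1)/n}^{j/n}f(x)\,dx,\qquad b_{n+1}\text{ is an }\varepsilon_n\text{-response to }z_n. \tag{3}$$
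The sequence is *error-free* if all $\varepsilon_n$ are zero.

Fictitious play is the case $f=1$. For $\delta\in(0,1)$, the $\delta$-uniform law and the *ramp* law are, respectively,
$$f(x)=\frac{\mathbf 1\{x\ge\delta\}}{1-\delta}\qquad\text{and}\qquad f(x)=\frac{2(x-\delta)_+}{(1-\delta)^2}.$$

### B. Assumptions

The following hold throughout.

- **(A1)** The density $f$ has bounded variation on $[0,1]$.
- **(A2)** The response errors satisfy $\varepsilon_n\to0$.

### C. Conditions on the Age

The age $X=-\log U$ has density and characteristic function
$$k(u)=e^{-u}f(e^{-u})\mathbf 1\{u\ge0\},\qquad G(\omega)=\mathbb E\,e^{i\omega X}.$$

**Definition 1.** A *Lévy exponent* is a function of the form
$$\Psi(\omega)=q-id\omega+a\omega^2+\int\Big(1-e^{i\omega v}+\frac{i\omega v}{1+v^2}\Big)\Pi(dv), \tag{4}$$
where $q,a\ge0$, $d\in\mathbb R$, and $\Pi$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,v^2)\,\Pi(dv)<\infty$.

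Our criterion has two parts.

- **(C1)** There is a Lévy exponent $\Psi\not\equiv0$ such that $\Psi(\omega)G(\omega)$ is real for all $\omega\in\mathbb R$.
- **(C2)** $G(\omega)$ is never a nonzero purely imaginary number.

For fictitious play, $G(\omega)=1/(1-i\omega)$, so both parts hold with $\Psi(\omega)=1-i\omega$.

### D. Discussion of the Assumptions and Related Work

As in [3], each round of (3) trains a policy to near optimality. The model does not describe a learner that takes one gradient step per round. Assumption (A1) also excludes a fixed positive probability on the very latest policy. Assumption (A2) is the usual one in weakened fictitious play [6].

Robinson [2] proved convergence of fictitious play, and Hofbauer and Sandholm [7] treated smooth responses. Leslie and Collins [6] allow approximate responses, general step sizes, and perturbations that average out. Their recursive averages cover the power laws $f(x)=\lambda x^{\lambda-1}$, but not windows. Divergence with a window of fixed size was observed experimentally in [8]. Regret against an adversary under bounded recall was studied in [9], [10]. Those results do not decide what happens when both players follow (3) with a growing pool.

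Measuring staleness by accumulated step size is a device from asynchronous stochastic approximation [11]. Redder, Ramaswamy and Karl [12, Lemmas 2 and 3] apply it to old policies of other agents and give conditions under which this age tends to zero. In (3) it has a nondegenerate limit law.

Condition (C1) is a multiplier condition in the tradition of Popov, O'Shea [13], and Zames and Falb [14]. The positivity inequalities in Lemma 2 come from that theory; see [15] for vector-valued gradient maps. The closest converse is due to Kharitenko and Scherer [16]. They use linear programming duality to show that the discrete-time multiplier test is exact when the dimension and the nonlinearity may be chosen freely. Our converse also begins with duality. However, the nonlinearity is prescribed to be the softmax, only the payoff matrix may be chosen, and we need an unforced trajectory of the time-varying iteration (3).

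Convex memory kernels were used to build Lyapunov functionals by Levin and Nohel [17], for scalar delay equations. The envelope identity in Lemma 6 is standard for continuous-time fictitious play [18]. Lemma 5 is a Lyapunov–Perron argument, related to shadowing in stochastic approximation [19].

## IV. Main Results

**Theorem 1.** The following are equivalent.

1. Conditions (C1) and (C2) hold.
2. For every game and every strongly convex regularizer, every self-play sequence satisfies $z_n\to z^*$ and $b_n\to z^*$.
3. For every game and every $\tau>0$, every error-free logit self-play sequence satisfies $z_n\to z^*$.

If they hold, error-free sequences satisfy $|z_n-z^*|+|b_n-z^*|=O(n^{-\rho/2})$, where $\rho>0$ depends only on $f$, $\|J\|$ and $\mu$.

If they fail, there are $m\in\mathbb N$ and $c_0,\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$, some skew-symmetric $A\in[-1,1]^{m\times m}$ has an error-free logit self-play sequence with $\liminf_n\Gamma(z_n)\ge c_0$.

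The bias caused by regularization can be removed.

**Corollary 1.** Under (C1) and (C2), there are temperatures $\tau_n\to0$, depending only on $f$, such that exact logit responses at temperature $\tau_n$ give $\Gamma(z_n)\to0$ in every game and from every initial pool.

The criterion is easy to evaluate for broad classes of laws.

**Corollary 2.**

(a) If $k$ is convex on $(0,\infty)$, then (C1) holds. In this case (C2) fails exactly when $k$ is piecewise linear with all kinks in a lattice $p\mathbb Z$.

(b) If $f$ is nondecreasing and has a jump in $(0,1)$, then (C2) fails.

(c) For small $\epsilon>0$, the density proportional to $36+\epsilon-45x+20x^2$ satisfies (C2) but not (C1).

Part (b) covers every $\delta$-uniform law. It also covers every mixture of such a law, with positive weight, and uniform sampling from the whole pool. Parts (a) and (c) show that neither condition implies the other.

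**Theorem 2.** Let $r=0$.

(a) If (C1) or (C2) fails, some game has a self-play sequence with $\varepsilon_n=O(1/n)$ and $\liminf_n\Gamma(z_n)>0$.

(b) Suppose that $k$ is Lipschitz on $[0,\infty)$ and that $k''\ge ck$ as measures on $(0,\infty)$, for some $c>0$. Then $\Gamma(z_n)\to0$ for every self-play sequence in every game. This applies whenever $f$ is Lipschitz, nondecreasing and convex, and hence to every ramp law.

**Theorem 3.** Let $r=0$ and let $f$ be $\delta$-uniform. Let $E(\delta)$ be the supremum of $\limsup_n\Gamma(z_n)$ over all games with payoffs in $[-1,1]$ and all self-play sequences. Then
$$\tfrac23\delta\le E(\delta)\le4\delta .$$
The lower bound holds in matching pennies with $\varepsilon_n=O(1/n)$. If $\delta\ge\sqrt5-2$, matching pennies also has an error-free sequence with $\limsup_n\Gamma(z_n)\ge(1+\delta)/2$.

**Remark 1.** The positive parts of Theorems 1 and 2 tolerate communication delays. Suppose that a player responds to $z_{n-D_n}$, where all $D_n$ are stochastically dominated by one integrable random variable. By [12, Lemma 2], $\sum_n\mathbb P(D_n>\epsilon n)<\infty$ for each $\epsilon\in(0,1)$, so $D_n=o(n)$ almost surely. By (7) below, $|z_n-z_{n-D_n}|\to0$. The delay is therefore absorbed into (A2).

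## V. Preliminaries and Age Analysis

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $\|y\|_{H^1}^2=\|y\|^2+\|y'\|^2$. The Fourier transform is $\hat y(\omega)=(2\pi)^{-1/2}\int e^{i\omega t}y(t)\,dt$, so that $\widehat{k*y}=G\hat y$. Constants $C$ may change from line to line.

### A. Reduction to a Convolution

Let $dk$ be the distributional derivative of $k$ on $\mathbb R$, and let $\kappa(du)=k(u)\,du+|dk|(du)$. By (A1), $k(u)\le Ce^{-u}$ and $\int e^{\lambda u}\kappa(du)<\infty$ for $\lambda<1$. Since $(k*\gamma)'=dk*\gamma$, we have
$$\|k*\gamma\|_{H^1}\le C\|\gamma\|. \tag{5}$$
For $0\le\lambda<1$, we also have
$$|\gamma(t)|\le e^{-\lambda t}\text{ on }\mathbb R\quad\Longrightarrow\quad|(k*\gamma)(t)|+|(k*\gamma)'(t)|\le C_\lambda e^{-\lambda t}\ \text{ a.e.} \tag{6}$$

For any sequence $(b_n)$ in $Z$, define $\beta(t)=b_{\lceil e^t\rceil}$ for $t\in\mathbb R$, and let $z=k*\beta$. Then
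$$z(\log n)=\mathbb E\,\beta(\log n-X)=z_n,\qquad\text{and $z$ is Lipschitz.} \tag{7}$$

### B. The Multiplier Controls the Phase Lag

Note that $\operatorname{Re}\Psi(\omega)=q+a\omega^2+\int(1-\cos\omega v)\,\Pi(dv)\ge0$.

**Lemma 1.** Assume (C1) and (C2). For every $\epsilon>0$ there is $C_\epsilon$ such that $|\operatorname{Im}G|\le\epsilon+C_\epsilon\operatorname{Re}\Psi$ on $\mathbb R$.

*Proof.* See the appendix. ∎

## VI. Convergence Analysis

In this section (C1) and (C2) hold, and $r$ is $\mu$-strongly convex. The constants in Lemma 2 and Proposition 1 depend only on $f$ and on upper bounds for $\|J\|$ and $1/\mu$.

Center the response map by setting
$$N(y)=\sigma(Jz^*+y)-z^*,\qquad\Phi(y)=r^*(Jz^*+y)-r^*(Jz^*)-\langle z^*,y\rangle .$$
Then $N=\nabla\Phi$, $N(0)=0$ and $0\le\Phi(y)\le|y|^2/(2\mu)$. Inequalities (1) and (2) hold for the pair $(\Phi,N)$.

**Lemma 2.** Every $y\in H^1(\mathbb R;\mathbb R^{m_1+m_2})$ satisfies $\|y\|\le C\,\|y-Jk*N(y)\|_{H^1}$.

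*Proof.* Put $e=N(y)\in H^1$ and $w=y-Jk*e$. Apply (1) to the points $y(t)$ and $y(t-v)$ and integrate over $t$. The two integrals of $\Phi$ cancel, which leaves
$$\int\langle e(t),y(t)-y(t-v)\rangle\,dt\ge\tfrac\mu2\|e-e(\cdot-v)\|^2 .$$
By Plancherel's theorem, this reads
$$\operatorname{Re}\int(1-e^{i\omega v})\,\hat e^*\hat y\,d\omega\ge\mu\int(1-\cos\omega v)|\hat e|^2\,d\omega .$$
The chain rule and (2) also give
$$\int\langle e,y'\rangle=\int(\Phi\circ y)'=0,\qquad\int\langle e,y\rangle\ge\mu\|e\|^2,\qquad\int\langle e',y'\rangle\ge\mu\|e'\|^2 .$$
We combine these four relations with the coefficients in (4). The integrand in (4) is bounded by $C(1+\omega^2)\min(1,v^2)$, so Fubini's theorem applies. We obtain
$$\operatorname{Re}\int\Psi\,\hat e^*\hat y\,d\omega\ge\mu\int\operatorname{Re}\Psi\,|\hat e|^2\,d\omega .$$

Now substitute $\hat y=GJ\hat e+\hat w$. The number $\hat e^*J\hat e$ is purely imaginary and $\Psi G$ is real, so the first term contributes nothing. Since $|\Psi|\le C(1+\omega^2)$,
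$$\int\operatorname{Re}\Psi\,|\hat e|^2\,d\omega\le C\|e\|_{H^1}\|w\|_{H^1}. \tag{8}$$
The same substitution without $\Psi$ gives
$$\mu\|e\|^2\le\int\langle e,y\rangle\le\|J\|\int|\operatorname{Im}G|\,|\hat e|^2\,d\omega+\|e\|\|w\| .$$
Apply Lemma 1 with $\epsilon\|J\|\le\mu/2$, and then (8). This yields $\|e\|^2\le C\|e\|_{H^1}\|w\|_{H^1}$.

Finally, (5) gives $\mu\|e\|_{H^1}\le\|y\|_{H^1}\le C(\|e\|+\|w\|_{H^1})$. Hence $\|e\|\le C\|w\|_{H^1}$, and the same bound follows for $\|y\|$. ∎

A self-play trajectory is not known in advance to be square integrable. We therefore localize Lemma 2.

**Proposition 1.** There are $C$ and $\rho\in(0,1/2]$ with the following property. Let $(b_n)$ be any sequence in $Z$, and let $\xi=\beta-\sigma(Jz)$. Then for all $t$,
$$|z(t)-z^*|^2\le C\int e^{-\rho|s-t|}|\xi(s)|^2\,ds .$$

*Proof.* Put $y=J(z-z^*)$ and $\gamma=\beta-z^*=N(y)+\xi$. These functions are bounded, and $y=Jk*\gamma$.

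For $T\ge0$, let $\chi(s)$ equal $1$ for $|s-t|\le T$, equal $0$ for $|s-t|\ge T+1$, and be linear in between. Then $\chi y\in H^1$, and
$$\chi y-Jk*N(\chi y)=w_0+Jk*\big(\chi N(y)-N(\chi y)\big)+Jk*(\chi\xi),$$
where
$$w_0(s)=\int\big(\chi(s)-\chi(s-u)\big)J\gamma(s-u)\,k(u)\,du .$$
The derivative $w_0'$ equals $\chi'y$ plus the same integral taken against $dk$. The function $\chi N(y)-N(\chi y)$ vanishes unless $0<\chi<1$. Lemma 2, (5) and the Cauchy–Schwarz inequality therefore give
$$\int\chi^2|y|^2\le C\int\chi^2|\xi|^2+C\int_{\{0<\chi<1\}}|y|^2+C\iint\mathbf 1\{\chi(s+u)\ne\chi(s)\}\,|\gamma(s)|^2\,\kappa(du)\,ds. \tag{9}$$

Now let $T$ be exponentially distributed with rate $\rho\le1/2$, and put $W(s)=e^{-\rho|s-t|}$. Then
$$W(s)\le\mathbb E\chi(s)^2\le e^\rho W(s),\qquad\mathbb P\big(0<\chi(s)<1\big)\le\rho e^\rho W(s).$$
The event $\chi(s+u)\ne\chi(s)$ forces $|s-t|-u-1<T<|s-t|+u$. Its probability is thus at most $\rho(2u+1)e^{(u+1)/2}W(s)$, which is $\kappa$-integrable in $u$. Taking expectations in (9) gives
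$$\int W|y|^2\le C\int W|\xi|^2+C\rho\int W\big(|y|^2+|\xi|^2\big),$$
with $C$ independent of $\rho$. For small $\rho$ we conclude that $\int W|y|^2\le C\int W|\xi|^2$.

By Jensen's inequality and $k(u)\le Ce^{-u}$,
$$|z(t)-z^*|^2\le\int k(u)|\gamma(t-u)|^2\,du\le C\int W\big(|y|^2+|\xi|^2\big).$$
The claim follows. ∎

*Proof of Theorem 1, (1)⇒(2) and the rate.* Strong convexity gives $|b_{n+1}-\sigma(Jz_n)|\le\sqrt{2\varepsilon_n/\mu}$. With (7), this shows that $|\xi(s)|\le C(\sqrt{\varepsilon_n}+1/n)$ for $s\in(\log n,\log(n+1)]$ and $n\ge n_0$. Thus $\xi$ is bounded and tends to zero at $+\infty$. Proposition 1 gives $z_n\to z^*$, and then $b_n\to z^*$.

For an error-free sequence, $|\xi(s)|\le C\min(1,e^{-s})$, so $|z(t)-z^*|^2=O(e^{-\rho t})$. The rate for $b_n$ follows because $\sigma$ is Lipschitz. ∎

The implication (2)⇒(3) is immediate.

## VII. Construction of Cycling Games

We prove (3)⇒(1) in three steps. We first find a rotating solution in a game on a circle. We then transfer it to a finite game. Finally, we show that the discrete iteration can follow it without errors.

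### A. Waves

For a smooth function $R$ that is bounded together with its derivatives, write $g_R(v)=\mathbb E\,R(v+X)$.

**Definition 2.** A *wave* of period $p$ is a smooth, odd, $p$-periodic function $R$ such that, for some $c>0$,
$$g_R(0)-g_R(v)\ge cv^2\qquad\text{for }|v|\le p/2 .$$

To interpret this, let action $s$ earn $R(s-s')$ against action $s'$. If action $t$ is played at each time $t$, then action $t+v$ earns $g_R(v)$ against the pool at time $t$. So it is optimal to keep rotating. Since $g_R$ has mean zero over a period, every wave has $g_R(0)>0$.

**Lemma 3.** If (C1) or (C2) fails, there is a wave.

*Proof.* Suppose that (C2) fails. Then $G(\omega)=ih$ for some $\omega>0$ and some real $h\ne0$. The function $R(u)=h\sin\omega u$ has $g_R(v)=h^2\cos\omega v$, so it is a wave.

Now suppose that (C1) fails. Let $\mathcal D$ be the space of odd functions in $C_c^\infty(\mathbb R)$.

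*Step 1: duality.* For $R\in\mathcal D$ and $g=g_R$, define
$$F_R(v)=\frac{1+v^2}{v^2}\Big(g(0)-g(v)+\frac{g'(0)\,v}{1+v^2}\Big).$$
This function extends continuously to the compact space $\mathbb R\cup\{\infty\}$, with $F_R(0)=-g''(0)/2$ and $F_R(\infty)=g(0)$. It is bounded by $C\|R\|_{C^2}$. We claim that some $R\in\mathcal D$ has $g_R'(0)=0$ and $F_R>0$ everywhere.

Suppose not. The Hahn–Banach theorem then separates the subspace $\{F_R:g_R'(0)=0\}$ from the open cone of strictly positive functions. Hence some probability measure $\nu$ on $\mathbb R\cup\{\infty\}$ annihilates this subspace. It follows that, for some $d\in\mathbb R$,
$$\int F_R\,d\nu=d\,g_R'(0)\qquad\text{for all }R\in\mathcal D. \tag{10}$$
Let $\chi\in C_c^\infty(\mathbb R)$ be even and equal to $1$ near $0$. Apply (10) to $R(u)=\chi(u/T)\sin\omega u$ and let $T\to\infty$. The function $g_R$ and its first two derivatives converge boundedly to those of $\operatorname{Im}(e^{i\omega v}G(\omega))$.

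Dominated convergence gives $\operatorname{Im}(\Psi(\omega)G(\omega))=0$, where $\Psi$ is the exponent (4) with drift $d$ and
$$q=\nu(\{\infty\}),\qquad a=\tfrac12\nu(\{0\}),\qquad\Pi(dv)=\frac{1+v^2}{v^2}\,\nu(dv)\ \text{ on }\mathbb R\setminus\{0\}.$$
Since $\nu\ne0$, we have $\operatorname{Re}\Psi\not\equiv0$. So (C1) holds, a contradiction.

We have thus found $R\in\mathcal D$ and $c>0$ with $g_R'(0)=0$ and $g_R(0)-g_R(v)\ge c\min(1,v^2)$ on $\mathbb R$.

*Step 2: periodization.* Choose $S\in\mathcal D$ with $g_S'(0)=1$. A multiple of $u\chi(u/T)$ with large $T$ will do. Let $R$ and $S$ be supported in $[-T_0,T_0]$. For $p>2T_0$, put $R^p=\sum_{j\in\mathbb Z}R(\cdot+jp)$, and define $S^p$ in the same way.

For $|v|\le p/2$, the functions $R^p$ and $R$ agree near $v+X$ unless $X\ge p/2-T_0$. Hence $g_{R^p}-g_R$ tends to zero in the norm of $C^2[-p/2,p/2]$ as $p\to\infty$, and likewise for $S$. Let
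$$\tilde R=R^p-\frac{g_{R^p}'(0)}{g_{S^p}'(0)}\,S^p .$$
The difference $\varphi=g_{\tilde R}-g_R$ tends to zero in the same norm, and $\varphi'(0)=0$. Therefore $|\varphi(v)-\varphi(0)|\le o(1)\min(1,v^2)$ for $|v|\le p/2$. For large $p$, the function $\tilde R$ is a wave. ∎

### B. Reduction to a Finite Game

**Lemma 4.** Suppose that there is a wave of period $p$. Then there are $m\in\mathbb N$ and $c_0,\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$, there are a skew-symmetric $A\in[-1,1]^{m\times m}$ and a continuous $p$-periodic function $b:\mathbb R\to Z$ such that
$$b=\sigma(Jk*b),\qquad\Gamma(k*b)\ge c_0\ \text{ on }\mathbb R .$$
Here $\sigma$ is the logit map at temperature $\tau$.

*Proof.* It suffices to bound the entries of $A$ independently of $\tau$, because $A$ and $\tau$ can be divided by a common constant.

Let $R$ be the wave and $g=g_R$. Assume first that some smooth, odd, $p$-periodic $S$ has $g_S'(0)=1$. Put $R_c=R+cS$ and $g_c=g_{R_c}$.

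Fix a small $\alpha>0$. Choose $m$ so that $\eta=p/m\le\alpha^4$, and let $\tau\log m\le\alpha^4$. The constants in the estimates below depend only on $R$, $S$ and $f$. For $|c|\le\alpha^{3/2}$, consider the game
$$A_{jl}=R_c((j-l)\eta),\qquad j,l\in\mathbb Z_m .$$

*Step 1: payoffs along a rotating profile.* A *profile* is a continuous $p$-periodic function $P\ge0$ with $\sum_{j\in\mathbb Z_m}P(s+j\eta)=1$ for all $s$. It defines mixed strategies $x_j(t)=P(j\eta-t)$. The function $P/\eta$ is a probability density on $[-p/2,p/2]$. Let $\Theta$ have this density, and let $\vartheta=\mathbb E\Theta$.

With $k_p=\sum_{j\in\mathbb Z}k(\cdot+jp)$, we have $(A\,k*x)_j(t)=V(j\eta-t)$, where
$$V(v)=\sum_{l\in\mathbb Z_m}R_c(l\eta)\,\mathbb E P(v-l\eta+X)=\mathbb E\Big[\eta\sum_{l\in\mathbb Z_m}R_c(l\eta)\,k_p(\Theta-v+l\eta)\Big]. \tag{11}$$
The bracket is a Riemann sum of a function of bounded variation on the circle, and the corresponding integral is $g_c(v-\Theta)$. Hence, uniformly in $v$, $P$ and $c$,
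$$V(v+\vartheta)=\bar g(v)+O(\eta),\qquad\text{where }\ \bar g(v)=\mathbb E\,g_c(v+\vartheta-\Theta). \tag{12}$$

*Step 2: a self-map.* Let $\mathcal K$ be the set of pairs $(P,c)$ with $\mathbb E\Theta^2\le\alpha^2$ and $|c|\le\alpha^{3/2}$. It is convex and closed in the uniform norm. It is nonempty, as the tent profile $(1-|s|/\eta)_+$ shows. Map $(P,c)$ to $(\tilde P,\tilde c)$, where
$$\tilde P(v)=\frac{\exp(V(v+\vartheta)/\tau)}{\sum_{j\in\mathbb Z_m}\exp(V(v+\vartheta+j\eta)/\tau)}$$
and $\tilde c$ is the projection of $c-\vartheta$ onto $[-\alpha^{3/2},\alpha^{3/2}]$.

The variable $\Theta-\vartheta$ has mean zero and variance at most $\alpha^2$. By Taylor's theorem, $\bar g=g+cg_S+O(\alpha^2)$ in $C^2$. In particular,
$$\bar g'(v)=g''(0)v+c+O(v^2+|cv|+\alpha^2).$$
The maximum of $g$ at $0$ is unique and nondegenerate. For small $\alpha$, the function $\bar g$ therefore has a unique maximizer $v^*$ in $[-p/2,p/2]$, and on this interval
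$$v^*=\frac{c}{|g''(0)|}+O(\alpha^2),\qquad(v-v^*)^2\le C\big(\bar g(v^*)-\bar g(v)\big).$$

A softmax average is within $\tau\log m$ of the maximum. Apply this fact on each grid $s+\eta\mathbb Z_m$, use (12), and average over $s\in[0,\eta)$. For $\tilde\Theta$ with density $\tilde P/\eta$, we get
$$\mathbb E\,\bar g(\tilde\Theta)\ge\bar g(v^*)-C\eta-\tau\log m .$$
Thus $\mathbb E(\tilde\Theta-v^*)^2\le C\alpha^4$. For small $\alpha$, it follows that
$$\mathbb E\tilde\Theta^2\le C\alpha^3\le\alpha^2,\qquad\mathbb E\tilde\Theta=\frac{c}{|g''(0)|}+O(\alpha^2). \tag{13}$$
So $\mathcal K$ is mapped into itself.

*Step 3: the fixed point.* The map is continuous. For fixed $m$ and $\tau$, the functions $\tilde P$ are uniformly Lipschitz, by (6) and (11). Schauder's theorem gives a fixed point $(P,c)$.

If $\vartheta>0$ at this point, then $\tilde c=c$ forces $c=-\alpha^{3/2}$. But then (13) gives $\vartheta<0$. The case $\vartheta<0$ is excluded in the same way, so $\vartheta=0$.

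The equation $\tilde P=P$ now says that $x(t)$ is the softmax of $A(k*x)(t)/\tau$. Since $A^\top=-A$, the function $b=(x,x)$ solves $b=\sigma(Jk*b)$. By (12), for small $\alpha$,
$$\Gamma((k*b)(t))=2\max_jV(j\eta-t)\ge g(0)>0 .$$

*Step 4: the case where no such $S$ exists.* Testing with $S(u)=\sin(2\pi lu/p)$ shows that all nonconstant cosine coefficients of $k_p$ vanish. Hence $k_p(u)+k_p(-u)=2/p$ almost everywhere.

Fix $c=0$ and restrict $\mathcal K$ to even profiles, so that $\vartheta=0$. Replacing $(\Theta,l)$ by $(-\Theta,-l)$ in (11) gives
$$V(-v)=V(v)-\frac{2\eta}{p}\sum_{l\in\mathbb Z_m}R(l\eta)=V(v),$$
because $R$ is odd. So $\tilde P$ is even. Step 2 and Schauder's theorem again give a fixed point, and we conclude as before. ∎

### C. Reduction to the Error-Free Iteration

The periodic solution may be unstable, so discretization could push the iteration away from it. The next lemma shows that a suitable initial pool prevents this.

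**Lemma 5.** Let $\sigma$ be a logit map, and let $b$ be a continuous periodic solution of $b=\sigma(Jk*b)$. Then some error-free self-play sequence satisfies $z_n-(k*b)(\log n)\to0$.

*Proof.* See the appendix. ∎

*Proof of Theorem 1, (3)⇒(1) and the last claim.* Suppose that (1) fails. Lemmas 3–5 give error-free logit sequences with $\liminf_n\Gamma(z_n)\ge c_0$ for every $\tau\le\tau_0$. For small $\tau$ we have $\Gamma(z^*)\le2\tau\log m<c_0$, so (3) fails. ∎

The proof also shows that the three statements of Theorem 1 hold exactly when there is no wave.

## VIII. Extension to Unregularized Responses

Let $r=0$. A *best-response orbit* is a measurable function $b:\mathbb R\to Z$ such that $z=k*b$ satisfies $\langle b(t),Jz(t)\rangle=\Gamma(z(t))$ for almost every $t$.

**Lemma 6.**

(a) Let games $A_j$ converge to $A$, and let $\beta_j:\mathbb R\to Z$ be measurable. Suppose that $\Gamma_j(k*\beta_j)-\langle\beta_j,J_jk*\beta_j\rangle\to0$ uniformly on bounded intervals. Then, along a subsequence, $k*\beta_j\to k*b$ pointwise for some best-response orbit $b$ of $A$.

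(b) For every self-play sequence, some best-response orbit has $\Gamma(z(0))=\limsup_n\Gamma(z_n)$.

(c) For every best-response orbit, some self-play sequence has $\varepsilon_n=O(1/n)$ and $z_n-z(\log n)=O(1/n)$.

(d) Along a best-response orbit, $(\Gamma\circ z)'=\langle b,Jz'\rangle$ almost everywhere.

*Proof.* (a) Pass to a weak-$*$ limit $b$ in $L^\infty$. It takes values in $Z$, because $Z$ is closed and convex. Since $k\in L^1$, the functions $k*\beta_j$ converge boundedly and pointwise to $z=k*b$. Hence the nonnegative function $\Gamma(z)-\langle b,Jz\rangle$ has integral zero over each bounded interval.

(b) Choose $n_j$ along which the upper limit is attained. By (A2) and (7), part (a) applies to $\beta_j=\beta(\cdot+\log n_j)$.

(c) Put $b_j=\int_{j-1}^jb(\log s)\,ds$. We have $z(\log n)=n^{-1}\int_0^nb(\log s)f(s/n)\,ds$. Comparison with (3) gives $|z_n-z(\log n)|\le C/n$, because the oscillations of $f$ on the intervals $[(j-1)/n,j/n]$ sum to at most its total variation. As $z$ is Lipschitz, $b(\log s)$ is an $O(1/n)$-response to $z_n$ for almost every $s\in[n,n+1]$. The same then holds for the average $b_{n+1}$.

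(d) For almost every $t$, the nonnegative function $s\mapsto\Gamma(z(s))-\langle b(t),Jz(s)\rangle$ vanishes at $s=t$ and is differentiable there. Its derivative at that point is zero. ∎

*Proof of Theorem 2.* (a) Take the solutions given by Lemmas 3 and 4, and let $\tau\to0$ along a sequence for which the matrices converge. A logit response is a best response up to an error $2\tau\log m$. Lemma 6(a) therefore yields a best-response orbit with $\Gamma(z)\ge c_0$ on $\mathbb R$. Now apply Lemma 6(c).

(b) By Lemma 6(b), it suffices to show that $\Gamma(z)\equiv0$ along every best-response orbit.

The function $k$ is convex and nonincreasing on $(0,\infty)$. Let $M=k''$, which is a finite measure on $(0,\infty)$. Let $\ell(u)=M((u,\infty))=-k'(u)$ for $u>0$, and let $\ell(u)=0$ for $u<0$. With $w=\ell*b$, we have almost everywhere
$$z'=k(0)b-w,\qquad w'(t)=\int\big(b(t)-b(t-v)\big)M(dv).$$
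Define the current regret of the strategy of age $u$ by
$$D(t,u)=\Gamma(z(t))-\langle b(t-u),Jz(t)\rangle\ge0 .$$
By skew-symmetry, $\int D(t,u)k(u)\,du=\Gamma(z(t))$. Our Lyapunov functional is
$$\Lambda(t)=\int D(t,u)\,\ell(u)\,du=k(0)\Gamma(z(t))-\langle w(t),Jz(t)\rangle .$$
It is nonnegative, bounded and Lipschitz. Lemma 6(d) and $\langle z',Jz'\rangle=0$ give
$$\Lambda'(t)=\langle k(0)b-w,Jz'\rangle-\langle w',Jz\rangle=-\int D(t,v)\,M(dv)\le-c\,\Gamma(z(t)). \tag{14}$$

So $\Gamma\circ z$ is integrable over $\mathbb R$. Being Lipschitz, it tends to zero as $t\to-\infty$. For every $K>0$,
$$\Lambda(t)\le K\,\Gamma(z(t))+C\int_{\{\ell>Kk\}}\ell .$$
The last integral tends to zero as $K\to\infty$, because $\ell=0$ almost everywhere on $\{k=0\}$. Hence $\Lambda(t)\to0$ as $t\to-\infty$. As $\Lambda$ is nonnegative and nonincreasing, it vanishes identically. By (14), so does $\Gamma\circ z$.

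For the last claim, let $f$ be Lipschitz, nondecreasing and convex. Then $F(u)=f(e^{-u})$ is Lipschitz, nonincreasing and convex on $[0,\infty)$. Therefore $k''=e^{-u}(F-2F'+F'')\ge k$. ∎

## IX. Hard Windows vs. Tapered Windows

The $\delta$-uniform law and the ramp law store the same policies. The ramp converges by Theorem 2(b). We now quantify the failure of the hard cutoff. With $L=\log(1/\delta)$, every convolution $z=k*b$ for the $\delta$-uniform law satisfies
$$z'(t)+z(t)=\frac{b(t)-\delta\,b(t-L)}{1-\delta}. \tag{15}$$

*Proof of Theorem 3.*

*Upper bound.* Along a best-response orbit, Lemma 6(d) and (15) give
$$(\Gamma\circ z)'=-\Gamma(z)-\frac{\delta}{1-\delta}\langle b(t),Jb(t-L)\rangle\le-\Gamma(z)+\frac{2\delta}{1-\delta}.$$
Since $\Gamma\le2$, integration from $-\infty$ gives $\Gamma(z)\le\min\{2,\,2\delta/(1-\delta)\}\le4\delta$. Now apply Lemma 6(b).

*Lower bound.* In matching pennies, identify a strategy with its mean action in $[-1,1]$. The best responses are $b^1=\operatorname{sign}z^2$ and $b^2=-\operatorname{sign}z^1$, and $\Gamma(z)=|z^1|+|z^2|$.

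Let $s$ be the $2H$-periodic function equal to $1$ on $(0,H)$ and to $-1$ on $(H,2H)$. Let $Y(t)=\int_0^\infty e^{-u}s(t-u)\,du$. Then $Y(t+H)=-Y(t)$, and
$$Y(0)=-\tanh\tfrac H2,\qquad Y(\tfrac H2)=\tanh\tfrac H2\tanh\tfrac H4,\qquad(1-\delta)(k*s)(t)=Y(t)-\delta Y(t-L).$$
Let $j\ge0$ be the least integer with $L\le4\delta(2j+3/2)$. For $\theta\in[0,1/2]$, set $H=L/(2j+1+\theta)$. Then
$$(1-\delta)(k*s)(H/2)=Y(H/2)+\delta\,Y\big((\tfrac12-\theta)H\big).$$
This is positive at $\theta=0$. It is negative at $\theta=1/2$, where $\tanh(H/4)<H/4\le\delta$. Fix $\theta\in(0,1/2)$ at which it vanishes.

By (15), $(k*s)'\ge1-k*s\ge0$ on $(0,H)$. Hence $k*s$ has the sign of $s(\cdot-H/2)$. It follows that $b^1=s(\cdot-H/2)$ and $b^2=s$ form a best-response orbit.

For $t\in(H/2,H)$ we have $s(t-L)=-1$, so (15) gives
$$z^2(H)=\frac{1+\delta}{1-\delta}\big(1-e^{-H/2}\big).$$
If $j=0$, then $H>2L/3$. The inequality $1-\delta^{1/3}\ge(1-\delta)/3$ gives $z^2(H)\ge(1+\delta)/3\ge2\delta/3$.

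If $j\ge1$, minimality of $j$ gives $H>4\delta(2j-\frac12)/(2j+\frac32)\ge12\delta/7$. The inequality $1-e^{-x}\ge x/(1+x)$ then gives $z^2(H)\ge6\delta/7$.

In both cases, Lemma 6(c) and periodicity prove the lower bound.

*The error-free cycle.* Put $\lambda=2/(1+\delta)$, $T_0=1$ and $T_{j+1}=\lceil\lambda T_j\rceil$. Let player 2 play $(-1)^j$ in the rounds $(T_{2j},T_{2j+2}]$, and let player 1 play $(-1)^j$ in the rounds $(T_{2j+1},T_{2j+3}]$. Earlier actions are arbitrary.

The assumption $\delta\ge\sqrt5-2$ is equivalent to $\delta\lambda^3\ge1$. We also have $\delta\lambda<\delta\lambda^2<1$. Hence $T_{j-2}\le\delta\lambda T_j\le T_j$ for $j\ge2$.

Consider the player who switches after round $T_j$, say to $+1$, and write $a_n$ for that player's actions. The window sum $W(x)=\int_{\delta x}^xa_{\lceil u\rceil}\,du$ is strictly increasing on $[T_j,T_{j+2}]$. On this interval it equals $(1+\delta)x-2T_j$ whenever $\delta x\in[T_{j-2},T_j]$. So it changes sign at $x=\lambda T_j$.

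The opponent's best response therefore switches after round $T_{j+1}$, as prescribed. Thus the sequence is error-free for $n\ge T_3$. Finally,
$$\frac{W(T_{j+2})}{(1-\delta)T_{j+2}}\longrightarrow\frac{1+\delta-2\lambda^{-2}}{1-\delta}=\frac{1+\delta}2 .\qquad∎$$

## X. Conclusions and Future Work

We characterized the opponent sampling laws under which regularized self-play converges in all finite zero-sum games. Discarding old opponents is compatible with convergence, but the way they are discarded matters. A hard cutoff permits cycles at every window length, while a linear taper on the same window converges.

For unregularized responses, our necessary and sufficient conditions do not coincide, although they decide the $\delta$-uniform and ramp laws. Our negative results hold for particular initial pools, and we have not shown that cycling is typical. Both points remain open. It would also be useful to treat learners that take few gradient steps per round, and rules that sample opponents by their win rates.

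## Appendix: Missing Proofs

*Proof of Lemma 1.* By the Riemann–Lebesgue lemma, the set $\{|\operatorname{Im}G|\ge\epsilon\}$ is compact. Since $\Psi$ is continuous, it suffices to show that $\operatorname{Re}\Psi(\omega_0)=0$ implies $\operatorname{Im}G(\omega_0)=0$. This is clear for $\omega_0=0$.

Let $\omega_0\ne0$. Then $q=a=0$, and $\Pi$ is a finite measure on $(2\pi/\omega_0)\mathbb Z\setminus\{0\}$. Thus, for some real $d'$,
$$\Psi(\omega)=-id'\omega+\int(1-e^{i\omega v})\,\Pi(dv).$$
If $d'\ne0$, then $\Psi(\omega_0)=-id'\omega_0\ne0$. By (C1), $G(\omega_0)$ is purely imaginary, and by (C2) it is zero.

It remains to exclude $d'=0$. In that case the real function $\varphi=\Pi(\mathbb R)k-\Pi*k$ has the real transform $\int e^{i\omega u}\varphi(u)\,du=\Psi(\omega)G(\omega)$. So $\varphi$ is even. It is nonpositive on $(-\infty,0)$, hence almost everywhere, and its integral is zero. Therefore $\varphi=0$ and $\Psi G\equiv0$. As $G(0)=1$, the exponent $\Psi$ vanishes near $0$. This forces $\Pi=0$ and $\Psi\equiv0$, contrary to (C1). ∎

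*Proof of Lemma 5.* Let $p$ be the period. Put $\bar y=Jk*b$, $B(t)=D\sigma(\bar y(t))$ and $K\zeta=Jk*(B\zeta)$. For $\lambda\in(0,1/4)$, let $\mathcal L$ be the Banach space with norm $\operatorname{ess\,sup}_te^{\lambda t}|\zeta(t)|$. Let $\mathcal E$ be the Banach space of locally Lipschitz functions $\zeta$ with $\zeta,\zeta'\in\mathcal L$.

*Step 1: $I-K$ is invertible on $\mathcal E$ for a suitable $\lambda$.* Cut $\zeta$ into the pieces $\zeta_j=\zeta(jp+\cdot)\in L^\infty[0,p)$, $j\in\mathbb Z$. Then $(K\zeta)_j=\sum_{l\ge0}K_l\zeta_{j-l}$, where
$$(K_l\varphi)(s)=\int_0^pk(s+lp-s')\,JB(s')\varphi(s')\,ds' .$$
Each $K_l$ is compact, by (6) and the Arzelà–Ascoli theorem, and $\|K_l\|\le Ce^{-lp}$. So $\tilde K(w)=\sum_lw^lK_l$ is an analytic family of compact operators on the complex disc $|w|<e^p$. The operator $I-\tilde K(0)$ is invertible, because $K_0$ is a Volterra operator with a bounded kernel.

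We use the analytic Fredholm theorem [21, Thm. VII.1.9]. For an analytic family of compact operators on a connected open set, it states that $I-\tilde K(w)$ is either nowhere invertible or invertible at all but finitely many points of each compact subset. We can therefore choose $\lambda\in(0,1/4)$ such that $I-\tilde K(w)$ is invertible on an annulus around the circle $|w|=e^{\lambda p}$.

On this annulus the inverse has a Laurent series $\sum_{l\in\mathbb Z}w^lH_l$, with $\sum_l\|H_l\|e^{\lambda pl}<\infty$. Convolution with $(H_l)$ is a bounded inverse of $I-K$ on $\mathcal L$. By (6), $K$ maps $\mathcal L$ boundedly into $\mathcal E$. Hence $(I-K)^{-1}=I+K(I-K)^{-1}$ is bounded on $\mathcal E$.

*Step 2: the remainder.* For $\zeta$ in the closed unit ball of $\mathcal E$, define
$$b_1=\sigma(0),\qquad b_{n+1}=\sigma\big((\bar y+\zeta)(\log n)\big)\quad(n\ge1).$$
Let $\beta_\zeta(t)=b_{\lceil e^t\rceil}$ and $Q(\zeta)=\beta_\zeta-b-B\zeta$. We claim that, for all $t\in\mathbb R$,
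$$|Q(0)(t)|\le Ce^{-2\lambda t},\qquad|Q(\zeta)(t)-Q(\tilde\zeta)(t)|\le Ce^{-2\lambda t}\|\zeta-\tilde\zeta\|_{\mathcal E}. \tag{16}$$
For $t\le0$ this holds because $\beta_\zeta(t)=b_1$ and $1\le e^{-\lambda t}\le e^{-2\lambda t}$.

For $t\in(\log n,\log(n+1)]$ we have $t-\log n\le2e^{-t}$. This gives the first bound, since $b=\sigma(\bar y)$ is Lipschitz. As $D\sigma$ is bounded and Lipschitz, we also have
$$\beta_\zeta(t)-\beta_{\tilde\zeta}(t)=\big(B(t)+O(e^{-\lambda t})\big)(\zeta-\tilde\zeta)(\log n),$$
$$(\zeta-\tilde\zeta)(\log n)=(\zeta-\tilde\zeta)(t)+O(e^{-(1+\lambda)t})\|\zeta-\tilde\zeta\|_{\mathcal E}.$$
These give the second bound.

*Step 3: contraction.* Let $\chi(t)$ equal $0$ for $t\le T$, equal $1$ for $t\ge T+1$, and be linear in between. Consider the map
$$\zeta\mapsto(I-K)^{-1}\big[\chi\cdot Jk*Q(\zeta)\big].$$
By (16) and by (6) with exponent $2\lambda$, its values and its Lipschitz constant on the unit ball of $\mathcal E$ are $O(e^{-\lambda T})$. For large $T$ it has a fixed point $\zeta$.

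For $t\ge T+1$, the fixed point satisfies $\zeta=K\zeta+Jk*Q(\zeta)=Jk*\beta_\zeta-\bar y$. By (7), this means that $b_{n+1}=\sigma(Jz_n)$ for all $n\ge e^{T+1}$. So $(b_n)$ is an error-free self-play sequence. The bounded function $\beta_\zeta-b$ tends to zero at $+\infty$, and hence so does its convolution with $k$. ∎

*Proof of Corollary 1.* Let $C_j$ and $\rho_j$ be constants for which Proposition 1 holds whenever $\|J\|\le j+1$ and $1/\mu\le j+1$. For times $0<T_1<T_2<\cdots$ with gaps at least one, let $h$ be the piecewise linear function with $h(T_j)=j$ and $h=1$ before $T_1$. Set $\tau_n=1/h(\log n)$.

We require that, for every $j\ge2$ and all $t\in[T_j,T_{j+1}]$,
$$C_j\int e^{-\rho_j|s-t|}\min\big\{1,\ |h(s)-h(t)|+(j+1)e^{-s}\big\}^2\,ds\le\frac1j .$$
This holds once the three gaps between $T_{j-1}$ and $T_{j+2}$ exceed a threshold depending only on $j$ and $f$. Each gap is subject to at most three such requirements, so all of them can be met.

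Fix a game and an initial pool. For large $j$ and $t\in[T_j,T_{j+1}]$, apply Proposition 1 with the fixed temperature $1/h(t)$. The softmax is Lipschitz, so $|\xi(s)|$ is at most a constant times the minimum above. This constant does not depend on $j$ or $t$.

Hence $z(t)$ is within $O(j^{-1/2})$ of the regularized equilibrium at that temperature. The exploitability of this equilibrium is at most $\log(m_1m_2)/j$, and $\Gamma$ is Lipschitz. ∎

*Proof of Corollary 2.* (a) Write $k(u)=\int(v-u)_+M(dv)$ for $u>0$, where $M=k''$ and $\int v\,M(dv)=k(0+)\in(0,\infty)$. Then
$$\omega^2\overline{G(\omega)}=\int\big(1-e^{-i\omega v}-i\omega v\big)M(dv).$$
This is a nonzero Lévy exponent, and its product with $G$ is $\omega^2|G|^2$. So (C1) holds.

For $\omega\ne0$, the formula shows that $\operatorname{Re}G(\omega)=0$ exactly when $M$ is concentrated on $(2\pi/\omega)\mathbb Z$. In that case $G(\omega)=ik(0+)/\omega\ne0$.

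(b) Since $f$ is nondecreasing, $-dk\ge k\,du$ on $(0,\infty)$. Integration by parts gives
$$\omega\operatorname{Im}G(\omega)=\int_{(0,\infty)}(1-\cos\omega u)\,(-dk)(du)>0\qquad(\omega\ne0).$$
So $G$ has no zeros, and (C2) would imply $\operatorname{Re}G>0$ on $\mathbb R$. The bounded integrable function $k(|u|)$ would then have a nonnegative Fourier transform. Such a transform is integrable, so $k(|u|)$ would agree almost everywhere with a continuous function. This contradicts the jump.

(c) Up to a positive normalizing factor,
$$G(\omega)=\frac{36+\epsilon}{1-i\omega}-\frac{45}{2-i\omega}+\frac{20}{3-i\omega},\qquad\operatorname{Re}G(\omega)=\frac{\epsilon}{1+\omega^2}+\frac{6(\omega^2-11)^2}{(1+\omega^2)(4+\omega^2)(9+\omega^2)} .$$
So (C2) holds for $\epsilon>0$. For $\epsilon=0$ and $\omega_0=\sqrt{11}$, the first expression equals $i\omega_0$.

Let $R(u)=\sin\omega_0u-c\sin2\omega_0u$, where $c=\operatorname{Re}G(\omega_0)/(2\operatorname{Re}G(2\omega_0))=O(\epsilon)$. Then $g_R'(0)=0$, and $g_R$ is within $O(\epsilon)$ in $C^2$ of a fixed positive multiple of $\cos\omega_0v$. Hence $R$ is a wave for small $\epsilon$. By Lemmas 4 and 5, statement (3) of Theorem 1 fails. Therefore (C1) fails. ∎
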